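\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Generalization of Federated Hypernetworks\\ using Shrunken Parameter Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated hypernetwork serves $n$ clients using $N$ shared weights and one
$k$-dimensional embedding per client. Shamsian, Navon, Fetaya and Chechik
showed that about $(k+N/n)/\epsilon^2$ samples per client suffice for uniform
generalization. Their proof invokes Baxter's multi-task theorem and yields a
factor $\log(1/\epsilon)$ that is absent from their statement, so their appendix
weakens the statement.

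We give a direct proof of the original, stronger statement. Its only tools are
the inequalities of Hoeffding and Markov, and the fact that shrinking a set in
$\mathbb{R}^d$ by a factor $t$ multiplies its volume by $t^d$. Shrinking the
parameter set towards one point proves the weakened statement in a paragraph.
Shrinking it towards two points proves the original one. Neither proof
constructs a cover, symmetrizes the sample, or sums over scales.
\end{abstract}

\section{Introduction}

In personalized federated learning, clients with different data distributions
train together, and each ends up with a model of its own. The pFedHN method of
\citet{shamsian2021} produces these models by feeding a short client embedding
into one shared hypernetwork. The main theorem of that paper explains why the
sharing pays off: a client needs enough data for its own embedding, but only a
$1/n$ share of the data needed for the hypernetwork.

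The theorem appears there in two forms. Let $K$ stand for the radius of the
parameter set times the Lipschitz constant of the loss in the parameters.
Theorem~1 of the main text says that, with probability $1-\delta$, the empirical
and expected losses are uniformly $\epsilon$-close once each client holds more
than
\begin{equation}\label{eq:strong}
M=\mathcal{O}\left(\frac{k+N/n}{\epsilon^2}\,\log\frac{K}{\delta}\right)
\end{equation}
samples. We call this the \emph{strong form}. The appendix amends it to the
\emph{weak form}
\begin{equation}\label{eq:weak}
M=\mathcal{O}\left(\frac{k+N/n}{\epsilon^2}\,\log\frac{K}{\epsilon\delta}\right),
\end{equation}
and derives the latter from Theorem~4 of \citet{baxter2000}, which contains all
of the probabilistic work.

Here we argue by volume. If one parameter generalizes badly, then so does a whole
shrunken copy of the parameter set around it. The volume of this copy is known
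exactly, and Hoeffding's inequality says that the bad parameters are unlikely to
fill that much volume. This is already a proof of the weak form. For the strong
form we reason in the same way about pairs of parameters, and find that the
H\"older constant of the generalization gap is at most half of itself plus the
desired bound.

Our contributions are: (1) A one-paragraph proof of the weak form, with no
covering lemma. (2) A short, separate proof of the strong form, with explicit
constants and no chaining. In particular, the statement did not need the extra
$\log(1/\epsilon)$.

Section~\ref{sec:method} fixes the setting and collects three elementary facts.
Section~\ref{sec:analysis} states the results, and Section~\ref{sec:comparison}
compares the argument with the known ones. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Related Work}

\subsection{Generalization in Personalized Federated Learning}

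\citet{baxter2000} bounded the sample complexity of learning $n$ tasks jointly in
terms of covering numbers. \citet{shamsian2021} applied this bound to
hypernetworks, and \citet{guo2024} took the same route for a related
architecture. The most elementary earlier route we know is the textbook one:
cover the parameter set, apply a concentration inequality at each center, and
take a union bound \citep[see, e.g.,][]{sutherland2025}. \citet{emrani2026} use
it for networks with shared and personal layers. \citet{scott2023} prove a
PAC-Bayesian bound for stochastic hypernetworks, which concerns the different
question of generalization to future clients.

\subsection{Volume Arguments}

The device of shrinking a convex set towards one of its points comes from the
analysis of universal portfolios by \citet{blum1999}. \citet{lee2024} use the
uniform distribution on such a shrunken set as a PAC-Bayesian posterior, in order
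to build confidence sequences for Lipschitz likelihoods. Their argument is the
closest one we know to Proposition~\ref{prop:weak}, which uses the same device
with the change of measure replaced by a set inclusion.

\subsection{Suprema of Random Processes}

The standard way to remove a factor $\log(1/\epsilon)$ is chaining
\citep{dudley1967}, and the strong form can be obtained that way. What we offer
is a simpler proof, not a new rate. Controlling all increments of a process by
one double integral is the idea of \citet{garsia1970}; see \citet{bednorz2006}
for inequalities of this kind on metric spaces. Their proofs pass through a
sequence of scales. We take the double integral from them, and replace the
sequence by absorbing a H\"older constant into the left-hand side. Absorption is
a familiar step in regularity theory \citep[e.g.,][]{simon1997}, and
\citet{vanhandel2018} uses it to bound chaining functionals. We are not aware of
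an earlier proof of this generalization bound that combines these ideas.

\section{Method}\label{sec:method}

We begin with the setting of \citet{shamsian2021}, and then describe the shrunken
sets on which both proofs rest.

\subsection{Problem Formulation}

Client $i\in[n]$ holds $m$ examples $z^{(i)}_1,\dots,z^{(i)}_m$ drawn from a
distribution $P_i$, and all $T=nm$ examples are independent. Its model is
$h(\varphi,\bv_i)$, where $\varphi\in\mathbb{R}^N$ holds the hypernetwork weights
and $\bv_i\in\mathbb{R}^k$ is its embedding. Its loss $\ell_i(z;\theta)\in[0,1]$
is measurable in $z$. The parameter set is the convex body
\[
W=\{w=(\varphi,\bv_1,\dots,\bv_n):\ \|\varphi\|\le R,\ \|\bv_i\|\le R
\text{ for all } i\}\subset\mathbb{R}^d,\qquad d=N+nk.
\]
The expected loss, the empirical loss and the \emph{generalization gap} are
\[
\gL(w)=\frac1n\sum_{i}\E_{z\sim P_i}\,\ell_i\big(z;h(\varphi,\bv_i)\big),\qquad
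\hat\gL(w)=\frac1T\sum_{i,j}\ell_i\big(z^{(i)}_j;h(\varphi,\bv_i)\big),\qquad
G=\gL-\hat\gL .
\]
For parameters in $W$ and the models they generate, we assume
\begin{enumerate}
\item $|\ell_i(z;\theta)-\ell_i(z;\theta')|\le L\|\theta-\theta'\|$,
\item $\|h(\varphi,\bv)-h(\varphi',\bv)\|\le L_h\|\varphi-\varphi'\|$,
\item $\|h(\varphi,\bv)-h(\varphi,\bv')\|\le L_V\|\bv-\bv'\|$,
\end{enumerate}
where $R,L,L_h,L_V>0$. We set $K=\max\{1,\,RL(L_h+L_V)\}$.

\paragraph{Conventions.} We have made two implicit conventions of the source
explicit. First, the loss lies in $[0,1]$. Baxter's theorem requires this, and
with no restriction on the loss the claim is false. Indeed, let
$\ell_i(z;\theta)=Bz$ with $z$ uniform on $[0,1]$. This loss satisfies
condition~1 for every $L$, yet for each fixed $m$ we have
$\Prob(|G|>\epsilon)\to1$ as $B\to\infty$. Second, we read \eqref{eq:strong} and
\eqref{eq:weak} with $K\ge1$, $\epsilon\le1$ and $\delta\le1/2$, which keeps the
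logarithms positive and bounded away from zero.

\subsection{Shrunken Parameter Sets}

Let $\mu$ be the uniform probability measure on $W$, and equip $W$ with the metric
\[
\rho(w,w')=\min\Big\{1,\ LL_h\|\varphi-\varphi'\|+LL_V\max_i\|\bv_i-\bv_i'\|\Big\}.
\]
The proofs use the following three facts.

\paragraph{(F1) Continuity.} By conditions 1--3 and the range of the loss,
replacing $w$ by $w'$ changes each value $\ell_i(z;h(\varphi,\bv_i))$ by at most
$\rho(w,w')$. Hence $|G(w)-G(w')|\le2\rho(w,w')$. Being continuous in $w$, the
gap is jointly measurable in $w$ and the data, and its supremum is measurable.

\paragraph{(F2) Shrinking.} For $w\in W$ and $0<t\le1$, let $W_t(w)=(1-t)w+tW$.
This is a subset of $W$ by convexity, and
\[
\mu\big(W_t(w)\big)=t^d,\qquad \rho(w,u)\le2Kt\quad\text{for all }u\in W_t(w).
\]
The first claim is the scaling of volume. The second holds because $u-w=t(x-w)$
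for some $x\in W$, so each of the $n+1$ blocks of $u-w$ has norm at most $2Rt$.

\paragraph{(F3) Hoeffding's inequality.} Take $T$ independent random variables,
not necessarily identically distributed, each confined to an interval of length
$b$. Their average differs from its mean by more than $s\ge0$ with probability at
most $2\exp(-2Ts^2/b^2)$ \citep[Theorem~2]{hoeffding1963}.

\section{Analysis}\label{sec:analysis}

We first treat the weak form, where the idea is easiest to see, and then the
theorem at full strength. Neither result depends on the other.

\subsection{A One-Point Bound}

\begin{prop}\label{prop:weak}
For every $0<\epsilon\le1$,
\[
\Prob\Big(\sup_{w\in W}|G(w)|>\epsilon\Big)\le
2\left(\frac{8K}{\epsilon}\right)^{N+nk}e^{-nm\epsilon^2/2}.
\]
\end{prop}

The proof is in Appendix~\ref{app:proofs}. The right-hand side is at most
$\delta$ when
$m\ge\frac{2}{\epsilon^2}\big((k+\frac Nn)\log\frac{8K}{\epsilon}
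+\frac1n\log\frac2\delta\big)$, which gives the weak form \eqref{eq:weak}.

The $\epsilon$ inside the logarithm comes from the worst-case estimate (F1),
which forces us to shrink by a factor of order $\epsilon/K$. For a typical sample
the gap varies much less than (F1) allows. This suggests measuring its variation
by its own H\"older constant, and then solving for that constant.

\subsection{Generalization}

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $\Lambda=2(N+nk)\log(32K)+\log(6/\delta)$. With probability
at least $1-\delta$,
\[
\sup_{w\in W}|\gL(w)-\hat\gL(w)|\le6\sqrt{\frac{\Lambda}{nm}} .
\]
In particular, for any $\epsilon>0$ this bound is below $\epsilon$ whenever $m$
exceeds
\[
M=\frac{72}{\epsilon^2}\Big(k+\frac Nn\Big)\log(32K)
+\frac{36}{n\epsilon^2}\log\frac6\delta .
\]
\end{theorem}

For $\delta\le1/2$ we have $\log(32K)\le5\log(K/\delta)$ and
$\log(6/\delta)\le4\log(K/\delta)$. Therefore
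$M\le504\,(k+N/n)\,\epsilon^{-2}\log(K/\delta)$, which is the strong form
\eqref{eq:strong}.

The effect of parameter sharing can be read off from two exponents. Volume scales
with the number of parameters $N+nk$, while concentration improves with the
number of examples $nm$. Their ratio is $(k+N/n)/m$. The theorem also shows that
the cost of confidence is additive and is divided among the clients.

\section{Comparison of Proofs}\label{sec:comparison}

We compare with three known routes.

\paragraph{(1) Baxter's theorem (weak form).} Written out in full, this route
needs a second sample, a symmetrization by random swaps, a reduction to a finite
cover, Hoeffding's inequality with a union bound, and an estimate of the covering
number of $W$. Of these, we keep only Hoeffding's inequality.

\paragraph{(2) A single net (weak form).} This proof is already short. It
constructs a net, bounds its size, usually by comparing volumes, takes a union
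bound over the net, and extends the estimate to all of $W$.
Proposition~\ref{prop:weak} compares volumes directly on the set of bad
parameters, so there is no net to construct or count.

\paragraph{(3) Chaining (strong form).} This route needs a net and a size
estimate at every scale, links between consecutive nets, a division of the
failure probability among the scales, and the summation of an entropy series.
The proof of Theorem~\ref{thm:main} uses two events and one three-term triangle
inequality. The work of the series is done by the remark that a finite number
$S$ with $S\le S/2+c$ is at most $2c$.

\medskip
The known routes apply to general classes with small covering numbers. Ours uses
the convexity of the parameter set, which the theorem provides. It needs no
convexity of the loss or of the hypernetwork.

\section{Conclusion}

We proved the generalization theorem for federated hypernetworks, in its original
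form, by measuring the volume of shrunken copies of the parameter set. The
architecture enters only through the dimension $d$ and the constant $K$. The same
proof therefore applies to other Lipschitz models with shared and personal
parameters in balls, such as hypernetworks with a personal classifier for each
client.

\appendix

\section{Proof of Results}\label{app:proofs}

\paragraph{Proof for Proposition~\ref{prop:weak}.}
Let $A=\{u\in W:|G(u)|>\epsilon/2\}$ and $t=\epsilon/(8K)$. By (F3) with $b=1$
and Fubini's theorem, $\E\,\mu(A)\le2e^{-T\epsilon^2/2}$. Suppose that
$|G(w)|>\epsilon$ for some $w$. By (F1) and (F2), every $u\in W_t(w)$ has
$|G(u)-G(w)|\le4Kt=\epsilon/2$. Thus $W_t(w)\subseteq A$, and $\mu(A)\ge t^d$. By
Markov's inequality, this has probability at most $2t^{-d}e^{-T\epsilon^2/2}$.
\qed

\paragraph{Proof for Theorem~\ref{thm:main}.}
For $u,u'\in W$ define
\[
\Psi(u,u')=\exp\left(\frac{T\,|G(u)-G(u')|^2}{4\rho(u,u')^2}\right),
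\]
with $\Psi(u,u)=1$. By (F1) we may apply (F3) to the differences of the losses at
$u$ and $u'$, with $b=2\rho(u,u')$. This gives $\Prob(\Psi(u,u')>a)\le2a^{-2}$
for $a\ge1$, and so $\E\,\Psi(u,u')\le1+\int_1^\infty2a^{-2}\,da=3$. Consequently
each of the inequalities
\begin{equation}\label{eq:good}
\iint\Psi\,d\mu\,d\mu\le\frac6\delta,\qquad\qquad |G(0)|\le\sqrt{\Lambda/T}
\end{equation}
fails with probability at most $\delta/2$: the first by Fubini's theorem and
Markov's inequality, the second by (F3), since $2e^{-2\Lambda}\le\delta/2$. Fix a
sample for which both hold. The rest of the proof is deterministic.

Let $S$ be the smallest constant such that
\[
|G(w)-G(w')|\le S\sqrt{\rho(w,w')}\qquad\text{for all }w,w'\in W.
\]
It is finite, since (F1) and $\rho\le1$ give $S\le2$. Take any $w\ne w'$, and put
$r=\rho(w,w')\in(0,1]$ and $t=r/(32K)$. The set $W_t(w)\times W_t(w')$ has
measure $t^{2d}$. By \eqref{eq:good} it therefore contains a pair $(u,u')$ with
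$\Psi(u,u')\le(6/\delta)\,t^{-2d}$, that is,
\[
\log\Psi(u,u')\le\Lambda+2d\log(1/r)\le\Lambda/r .
\]
The last step uses $2d\le\Lambda$ and $1+\log x\le x$. By (F2), both $\rho(w,u)$
and $\rho(w',u')$ are at most $r/16$, and hence $\rho(u,u')\le9r/8$. We now go
from $w$ to $w'$ through $u$ and $u'$, bounding the two outer steps by $S$ and
the middle step by $\Psi$:
\[
|G(w)-G(w')|\le2S\sqrt{\frac r{16}}+2\cdot\frac{9r}8\sqrt{\frac{\Lambda}{rT}}
=\left(\frac S2+\frac94\sqrt{\frac\Lambda T}\right)\sqrt r .
\]
As $w,w'$ were arbitrary, $S\le S/2+\frac94\sqrt{\Lambda/T}$, so
$S\le\frac92\sqrt{\Lambda/T}$. Finally, since $\rho\le1$, every $w\in W$
satisfies $|G(w)|\le|G(0)|+S\le6\sqrt{\Lambda/T}$. \qed

\end{document}
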